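# How Many Steps per Level? Convergence and Failure of Cascadic Bounded Variation Regularization on a Fixed Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-differentiable functional of bounded variation regularization is commonly smoothed with a parameter $\beta$ and then minimized by the lagged diffusivity fixed point iteration. A *cascadic* algorithm performs a few steps, multiplies $\beta$ by a fixed $\theta\in(0,1)$, and repeats. For a fixed finite-dimensional discretization and exactly solved linear systems, we determine which constant numbers of steps per level are safe. With *one* step per level, the iterates converge to the minimizer of the unsmoothed denoising functional, for all data and all initial guesses. The same holds if the number of steps tends to infinity, however slowly. For *every fixed number $m\ge2$* of steps this is false. For each $\theta$ and each starting value of $\beta$ we construct a square pixel grid, with the standard isotropic discretization, on which the algorithm converges to a wrong image. This happens for all sufficiently small regularization parameters, for an open set of images, and from every initial guess. The convergence theorem extends to deblurring, in the sense that all cluster points are minimizers.

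**Key words.** Bounded variation regularization, cascadic methods, lagged diffusivity, iteratively reweighted least squares, continuation

## 1. Introduction

*Bounded variation regularization* [15] restores a degraded image $z$ by balancing a least-squares term against the total variation. After discretization one has to minimize

$$f(u)=\frac12\|Ku-z\|^2+\alpha\sum_{i\in I}|L_iu| \tag{1.1}$$

over a finite-dimensional Euclidean space $X$. Here $\alpha>0$, the set $I$ is finite, and $K$ and $L_i:X\to\mathbb R^d$ are linear. We assume that their kernels have only $0$ in common. Typically $L_iu$ is a discrete gradient at the pixel $i$. The problem is called *denoising* if $K$ is the identity, and then the minimizer is unique. We write $Lu=(L_iu)_{i\in I}$, $L^*p=\sum_iL_i^*p_i$ and $|p|_\infty=\max_i|p_i|$.

Since $f$ is not differentiable, one replaces $|L_iu|$ by $\sqrt{|L_iu|^2+\beta^2}$. We call the resulting functional $f_\beta$. The fixed point iteration of Vogel and Oman [19], with a varying smoothing parameter, reads

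$$w_{n,i}=\sqrt{|L_iu_n|^2+\beta_n^2},\qquad p_{n+1,i}=\frac{L_iu_{n+1}}{w_{n,i}},\qquad K^*(Ku_{n+1}-z)+\alpha L^*p_{n+1}=0 . \tag{1.2}$$

Each step is a linear system for $u_{n+1}$. We call $w_{n,i}$ the *weights* and $p_n$ the *flux*. A *schedule* is a non-increasing positive sequence $\beta_n\to0$, and $\theta_n=\beta_{n+1}/\beta_n$ are its *ratios*.

For fixed $\beta$ the iteration converges [8, 3, 13], but the standard bounds on the number of steps grow like $1/\beta$ [13, 2]. Radmoser, Scherzer and Schöberl [13] therefore proposed a *cascadic algorithm*, in which the result for one parameter setting initializes the next. Their experiments reduce $\beta$ by the factor $0.1$ after every 1, 2, 3 or 5 steps, and they recommend very few steps per level. Their analysis starts each level from the exact minimizer of the previous one. It leaves open whether the truncated cascade converges to the minimizer of $f$. Related continuation strategies appear in [4, 5].

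The iteration is a form of iteratively reweighted least squares. Results for vanishing smoothing use adaptive rules for $\beta_n$ [20], adaptive rules together with a null space property [6, 10], or statistical assumptions on the data [12]. Diening, Fornasier, Tomasi and Wank [7] obtain algebraic rates for the $p$-Laplacian with $p>1$. In the other direction, the unsmoothed iteration can get stuck when a weight vanishes exactly [9, 17], and the adaptive rule of [6] can fail [1]. These results do not decide what happens for general data under a prescribed, exponentially decreasing schedule.

In this paper we show that the answer depends on the *regularity* of the decrease. We consider two conditions.

**(S1)** We have $\inf_n\theta_n>0$. With $\bar\theta=\limsup_n\theta_n$, for each $\varepsilon>0$ the indices with $\theta_n<\bar\theta-\varepsilon$ are either finite in number or separated by gaps that tend to infinity.

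**(S2)** We have $\inf_n\theta_n>0$. There are two distinct numbers and an integer $M$ such that, from some index on, any $M$ consecutive ratios include both numbers.

Under (S1), every cluster point of the iterates minimizes (1.1). Under (S2), there is a square pixel grid on which isotropic denoising fails, for small $\alpha$, on an open set of images and from every initial guess.

Suppose that $m_N$ steps are performed with $\beta=\beta_0\theta^N$, where $m_N$ is non-decreasing. We deduce that the cascade solves the denoising problem on all grids and for all data *if and only if $m_N\equiv1$ or $m_N\to\infty$*. Thus one step per level is safe, while two, three or five are not.

Section 2 collects basic properties of (1.2). Section 3 proves the convergence theorem, and Section 4 constructs the counterexample. Section 5 applies both results to the cascadic algorithm and its stopping criterion.

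## 2. The Fixed Point Iteration

The two lemmata of this section hold for every schedule. The first rests on the usual majorization argument [8, 13].

**Lemma 2.1.** *The sequences $\{u_n\}$ and $\{w_n\}$ are bounded, and $u_{n+1}-u_n\to0$. Moreover, $\{Ku_n\}$ is convergent.*

*Proof.* The quadratic functional

$$\frac12\|Ku-z\|^2+\frac\alpha2\sum_i\Big(\frac{|L_iu|^2+\beta_n^2}{w_{n,i}}+w_{n,i}\Big)$$

majorizes $f_{\beta_n}$, agrees with it at $u_n$, and is minimized by $u_{n+1}$. Since $\beta_{n+1}\le\beta_n$, we obtain

$$f_{\beta_{n+1}}(u_{n+1})+\frac12\|K(u_{n+1}-u_n)\|^2+\frac\alpha2\sum_i\frac{|L_i(u_{n+1}-u_n)|^2}{w_{n,i}}\le f_{\beta_n}(u_n).$$

Together with the condition on the kernels, this proves the first two assertions. So far we have not used that $\beta_n\to0$.

Let $\bar u$ be a cluster point and let $Z=\{i:L_i\bar u=0\}$. Along the corresponding subsequence,

$$p_{n+1,i}\to L_i\bar u/|L_i\bar u|\qquad\text{for } i\notin Z. \tag{2.1}$$

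Testing (1.2) with elements of $V_Z=\{v:L_iv=0\text{ for }i\in Z\}$ shows that $\bar u$ minimizes $f$ over $V_Z$. By strict convexity of the data term, $K\bar u$ is determined by $Z$. Hence the bounded sequence $\{Ku_n\}$ has finitely many cluster points. Its increments tend to zero, so it converges. ∎

The next bound is due to Stewart [16] and Todd [18]. We include its short proof.

**Lemma 2.2.** *There is a constant $C$, depending only on $L$, such that $|p|_\infty\le C\|L^*p\|$ whenever $(w_ip_i)_{i\in I}$ lies in the range of $L$ for some numbers $w_i>0$.*

*Proof.* Otherwise there are such vectors $p^k$, with weights $w^k$, converging to some $p\neq0$ with $L^*p=0$. For large $k$, every non-zero scalar component of $p$ has the same sign as the corresponding component of $p^k$. Hence $\sum_i\langle p_i,w_i^kp_i^k\rangle>0$. This is impossible, because $p$ is orthogonal to the range of $L$. ∎

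## 3. Convergence

The difficulty lies in the indices whose weights tend to zero. They may do so at many different speeds, and the descent of $f_{\beta_n}$ gives no useful control of their flux. We first prove an abstract lemma which handles all these scales, and then apply it to (1.2).

Without smoothing, and for the full index set, the quantity $A_n$ below is a variant of the monotone quantity in Lawson's algorithm for Chebyshev approximation [11, 14]. We use it on successively smaller weights, and we show that (S1) forces each of them away from $\beta_n$.

**Lemma 3.1.** *Assume (S1). Let $u_n\in X$ and $p_n$ satisfy*

$$L_iu_n=w_{n-1,i}\,p_{n,i},\qquad w_{n,i}=\sqrt{|L_iu_n|^2+\beta_n^2}.$$

*If $\{w_n\}$ is bounded and $L^*p_n\to g$, then there is a $q$ with $L^*q=g$ and $|q|_\infty\le1$.*

*Proof.* The vector $g$ lies in the range of $L^*$. Suppose that, contrary to the assertion,

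$$\min\{|q|_\infty:L^*q=g\}=1+\varepsilon,\qquad\varepsilon>0. \tag{3.1}$$

By Lemma 2.2, $\{p_n\}$ is bounded. Therefore the growth factors

$$\frac{w_{n+1,i}}{w_{n,i}}=\Big(|p_{n+1,i}|^2+\frac{\beta_{n+1}^2}{w_{n,i}^2}\Big)^{1/2}$$

are bounded above. Whenever we take a subsequence, we refine it so that the ordering of the weights is constant, the bounded quantities considered converge, and quotients of weights converge in $[0,\infty]$.

Let $k=|I|$, and let $W_n^1\ge\dots\ge W_n^k$ be the weights at step $n$ in decreasing order. We prove the following statement for $j=1,\dots,k$.

> $(H_j)$ We have $W_n^j/\beta_n\to\infty$. There are $\sigma_j\in(0,1]$ and a finite set $Q_j$ with the following property. If $w_{n,i}/W_n^j$ has a limit in $(0,\infty)$ along a subsequence, then $p_{n,i}$ and $p_{n+1,i}$ have the same limit along it. This limit lies in $Q_j$ and has length $\sigma_j$.

For an index $i$ as in $(H_j)$ it follows that $|L_iu_n|/w_{n,i}\to1$ and $w_{n+1,i}/w_{n,i}\to\sigma_j$. Statements $(H_1),\dots,(H_k)$ imply $\limsup|p_n|_\infty\le1$, which contradicts (3.1).

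Let $0\le j<k$ and assume $(H_1),\dots,(H_j)$. Let $T_n$ consist of the indices of the $j$ largest weights, with ties broken arbitrarily. Put $D_n=I\setminus T_n$ and

$$S_n=\sum_{i\in D_n}w_{n,i},\qquad A_n=\frac1{S_n}\sum_{i\in D_n}|p_{n,i}|\,|L_iu_n| .$$

Then $W_n^{j+1}\le S_n\le kW_n^{j+1}$, and $\{A_n\}$ is bounded. We call a subsequence *tied* if $j\ge1$ and $W_n^{j+1}/W_n^j$ has a positive limit. Otherwise we call it *separated*.

*Step 1: Tied subsequences.* By $(H_j)$ we have $A_n\to\sigma_j$. Consider the passage from $n$ to $n+1$. Weights of larger order than $W_n^j$ are multiplied by factors bounded away from zero. Weights of the same order are multiplied by $\sigma_j+o(1)$, and weights of smaller order by bounded factors. Hence the subsequence shifted by one is also tied, and

$$A_n\to\sigma_j,\qquad A_{n+1}\to\sigma_j,\qquad S_{n+1}/S_n\to\sigma_j. \tag{3.2}$$

*Step 2: Separated subsequences.* The same bounds on the growth factors show that $T_{n+1}=T_n=:T$ and $D_{n+1}=D_n=:D$ for large $n$ in the subsequence. Denote by $A,A',\gamma,\theta,B$ the limits of

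$$A_n,\qquad A_{n+1},\qquad \frac{S_{n+1}}{S_n},\qquad\theta_n,\qquad\frac{\beta_n^2}{S_n}\sum_{i\in D}\frac1{w_{n,i}} .$$

Note that $0<\theta\le\bar\theta$. The last expression lies between $\beta_n^2/S_n^2$ and $k\beta_n/S_n$, so $B=0$ if and only if $\beta_n/S_n\to0$. For $i\in D$ put

$$\mu_i=\lim\frac{w_{n,i}}{S_n},\qquad N_i=\lim\frac{(L_iu_n,\beta_n)}{w_{n,i}},\qquad P_i=\lim\Big(p_{n+1,i},\frac{\beta_{n+1}}{w_{n,i}}\Big).$$

Then $\sum_D\mu_i=1$ and $|N_i|=1$. We claim that

$$\sum_D\mu_i|P_i|=\gamma,\qquad\sum_D\mu_i|P_i|^2=\gamma A'+\theta^2B,\qquad\sum_D\mu_i\langle P_i,N_i\rangle=A+\theta B. \tag{3.3}$$

The first two identities follow from the definitions. For the third, choose $v_n\in X$ with $L_iv_n=L_iu_n$ for $i\in D$ and $\|v_n\|\le CS_n$. The sequence $L^*p_n$ converges, and $p_{n+1,i}-p_{n,i}\to0$ for $i\in T$. Therefore

$$\sum_D\langle p_{n+1,i}-p_{n,i},L_iu_n\rangle=\Big\langle\sum_DL_i^*(p_{n+1,i}-p_{n,i}),v_n\Big\rangle=o(S_n).$$

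Since $\langle p_{n,i},L_iu_n\rangle=|p_{n,i}||L_iu_n|$, the third identity follows.

From (3.3) and the Cauchy–Schwarz inequality we get

$$\gamma\ge A+\theta B,\qquad\gamma^2\le\gamma A'+\theta^2B . \tag{3.4}$$

Eliminating $B$ gives

$$\gamma(A'-A)\ge(\gamma-\theta)(\gamma-A). \tag{3.5}$$

Moreover, (3.3) yields

$$\gamma(A'-\theta)-\theta(A-\theta)=\sum_D\mu_i\big(|P_i|^2-\theta|P_i|-\theta\langle P_i,N_i\rangle+\theta^2\big)\ge\sum_D\mu_i(|P_i|-\theta)^2 . \tag{3.6}$$

*Step 3: The equality case.* Consider a separated subsequence with $B=0$ and $A=\gamma=A'=\sigma>0$. By (3.3), $\sum_D\mu_i|P_i-\sigma N_i|^2=0$. Let $E=\{i\in D:\mu_i>0\}$ and $p=\lim p_{n+1}$. Since $\beta_n/S_n\to0$, we obtain

$$p_i=\sigma\nu_i,\qquad\nu_i=\lim L_iu_n/w_{n,i},\qquad|\nu_i|=1\qquad(i\in E). \tag{3.7}$$

The vector $v=\lim v_n/S_n$ satisfies $L_iv=\mu_i\nu_i$ on $E$ and $L_iv=0$ on $D\setminus E$. Let $q$ be any vector with $L^*q=g$ and $q=p$ on $T$. Testing $L^*(q-p)=0$ with $v$ gives

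$$\sum_E\mu_i\langle q_i,\nu_i\rangle=\sigma .$$

Thus $\sigma$ is the minimum of $\max_E|q_i|$ over all such $q$, and every minimizer agrees with $p$ on $E$.

Consequently $\sigma$ and $p|_E$ are determined by $T$, $E$ and $p|_T$. By the induction hypothesis there are only finitely many possibilities. Let $\Sigma$ be the finite set of these values $\sigma$, together with $\sigma_j$ if $j\ge1$.

*Step 4: Downward crossings.* Let $c>0$ with $c\notin\Sigma$. Assume that $c>\bar\theta$ or that $S_n/\beta_n\to\infty$. We claim that $A_n\ge c>A_{n+1}$ holds for only finitely many $n$.

Otherwise take a subsequence of such $n$. By (3.2) it is separated, and $A\ge c\ge A'$.

If $c>\bar\theta$, then $\gamma\ge A>\theta$. So (3.5) forces $A'=A=\gamma$, and (3.4) gives $B=0$. If $S_n/\beta_n\to\infty$, then $B=0$, and (3.4) gives $A\le\gamma\le A'$. In both cases Step 3 applies with $\sigma=c$. This contradicts $c\notin\Sigma$.

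*Step 5: We have $S_n/\beta_n\to\infty$.* Suppose that $S_n/\beta_n$ is bounded along a subsequence. By a diagonal argument we may take limits along all its shifts $n+t$, $t=0,1,\dots$.

Recall that $W_n^j/\beta_n\to\infty$ if $j\geq1$, that the growth factors are bounded, and that $\inf\theta_n>0$. By induction on $t$, all shifts are therefore separated, and

$$s_t=\lim S_{n+t}/\beta_{n+t}\in[1,\infty).$$

Put $a_t=\lim A_{n+t}$. By (S1), $\lim\theta_{n+t}=\bar\theta$ for all $t$ with at most one exception.

Apply Step 2 to a non-exceptional shift. Its limiting flux has length at most $1$ on $T$. By (3.1) there is an $i\in D$ with $|P_i|\ge1+\varepsilon\ge\bar\theta+\varepsilon$. We also have $\mu_i\ge1/s_t$ and $s_{t+1}=s_t\gamma/\bar\theta$. Multiplying (3.6) by $s_t/\bar\theta$ gives

$$s_{t+1}(a_{t+1}-\bar\theta)-s_t(a_t-\bar\theta)\ge\varepsilon^2 .$$

Hence $a_t>\bar\theta$ for some $t$.

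Choose $c\in(\bar\theta,a_t)\setminus\Sigma$. Then $A_n\ge c$ infinitely often, and by Step 4 for all large $n$. Now (3.2) and (3.4) give $\liminf S_{n+1}/S_n\ge c>\bar\theta$. It follows that $S_n/\beta_n\to\infty$, a contradiction.

*Step 6: Proof of $(H_{j+1})$.* Step 5 gives $W_n^{j+1}/\beta_n\to\infty$. By Step 4, all but finitely many positive values are crossed downwards only finitely often by $\{A_n\}$. Hence $A_n$ converges to some $\sigma$.

By (3.2) and (3.4), also $S_{n+1}/S_n\to\sigma$. Since $\{S_n\}$ is bounded, $\sigma\le1$. Since $S_n\ge\beta_0(\inf_l\theta_l)^n$, we have $\sigma>0$. Put $\sigma_{j+1}=\sigma$.

Let $w_{n,i}/W_n^{j+1}$ have a limit in $(0,\infty)$ along a subsequence. If the subsequence is tied, then $\sigma=\sigma_j$ and $(H_j)$ gives the assertion.

If it is separated, then by Step 1 so is the subsequence shifted back by one, with the same set $D\ni i$. Both $w_{n,i}/S_n$ and $w_{n-1,i}/S_{n-1}$ are bounded below. So (3.7) applies at $n-1$ and at $n$, and gives

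$$p_{n,i}\to\sigma\nu_i^-,\qquad p_{n+1,i}\to\sigma\nu_i$$

with unit vectors $\nu_i^-$ and $\nu_i=\lim L_iu_n/w_{n,i}$. Since $L_iu_n$ is a positive multiple of $p_{n,i}$, we have $\nu_i^-=\nu_i$. By Step 3 the common limit lies in a finite set. This proves $(H_{j+1})$. ∎

**Theorem 3.2.** *(Convergence) Let the schedule satisfy (S1). Then, for all $z$ and $u_0$, every cluster point of the iterates (1.2) minimizes $f$, and $f(u_n)\to\min f$. If the minimizer is unique, in particular for denoising, the iterates converge to it.*

*Proof.* By Lemma 2.1, $L^*p_n=K^*(z-Ku_n)/\alpha$ converges to some $g$. Lemma 3.1 shows that

$$\langle g,v\rangle\le\sum_i|L_iv|\qquad\text{for all }v\in X.$$

Let $\bar u$ be a cluster point. By (2.1) and the boundedness of the flux,

$$\langle g,\bar u\rangle=\lim\sum_i\langle p_{n+1,i},L_i\bar u\rangle=\sum_i|L_i\bar u| .$$

Thus $g=K^*(z-K\bar u)/\alpha$ is a subgradient of $\sum_i|L_i\cdot|$ at $\bar u$. This is the optimality condition for $f$. The remaining assertions follow from the boundedness of the iterates. ∎

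## 4. Convergence to a Wrong Image

In this section $K$ is the identity, $I=G\subset\mathbb Z^2$ is a square grid, and $X=\mathbb R^G$. We use the standard isotropic discretization

$$L_xu=\big(u(x+e_1)-u(x),\ u(x+e_2)-u(x)\big), \tag{4.1}$$

where a difference is zero if the neighbor lies outside $G$. The mesh size is absorbed in $\alpha$.

**Theorem 4.1.** *(Failure) Let the schedule satisfy (S2). Then there are a square grid $G$ and $\alpha_0>0$ with the following property. For every $\alpha\in(0,\alpha_0]$ there is a non-empty open set of images $z:G\to(0,1)$ such that, for every $u_0\in\mathbb R^G$, the iterates (1.2) converge to an image which is not the minimizer of $f$.*

The idea is to build a flat region whose two parts are joined by two narrow bridges. Together the bridges carry a flux of about $4$, whereas the optimality condition allows at most $2$. Normally their weights would grow and an edge would appear.

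The rest of the region, however, responds to the ratios $\theta_n$. It sends the flux over one bridge at one of the two recurring ratios, and over the other bridge at the other. Each bridge is therefore regularly relieved, and its weight drops back to the order of $\beta_n$.

**Construction of the image.** Write $r_n=\beta_{n-1}/\beta_n$. By (S2), $1\le r_n\le R$ for some $R$. For large indices, any $M$ consecutive $r_n$ include two fixed values $\lambda_1>\lambda_2\ge1$. Constants $C$ and $O(\cdot)$ depend only on $R,M,\lambda_1,\lambda_2$.

We shall choose a small $\varepsilon>0$, then a large multiple $\ell$ of $5$, and finally a small $\alpha$. Put

$$a=\tfrac35(\lambda_1^2-\lambda_2^2),\qquad J=\lceil4/(a\varepsilon^3)\rceil,$$

and assume $\ell\ge40J$. Let $\Gamma$ consist of the lattice points on the segment $[-10J,10J]\times\{0\}$ and on the $2J$ nested polygonal lines with vertices

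$$(-5i,0),\quad(-5i,\ell+5i+3),\quad(5i,\ell+5i+3),\quad(5i,0),\qquad i=1,\dots,2J .$$

Let $\Pi=\Gamma\cup(\Gamma+e_1)\cup(\Gamma+e_2)$. Let $G$ be a square grid containing $\Pi$ at distance at least two from its boundary.

We call a pixel $x$ *flat* if $x,x+e_1,x+e_2\in\Pi$. The flat pixels are those of $\Gamma$ and some of the pixels $(\pm5i+1,1)$. All other pixels are called *walls*. We discard the upper right corner of $G$, where $L_x=0$.

Each flat pixel $x$ carries the two edges $\{x,x+e_1\}$ and $\{x,x+e_2\}$. These edges form a connected network on $\Pi$ with the following parts.

- The *frame* consists of the flat pixels in rows $0,1,2$ and their edges. It is connected and independent of $\ell$. Removing an edge $\{(t,0),(t+1,0)\}$ with $t\equiv3\pmod5$ disconnects it. We call such an edge a *bridge*.
- The remaining flat pixels form $2J$ disjoint *arches*. Arch $i$ is a path of $n_i=2\ell+20i\le3\ell$ edges between its *feet* $(\pm5i,3)$, with at most two pendant edges at each node. It meets the frame only at its feet. Each path edge belongs to a pixel whose other edge is pendant.

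Remove the bridges with $t=-5J-2$ and $t=5J+3$, and let $U\subset\Pi$ be the component containing arches $1,\dots,J$. Then

$$\sum_{x\text{ flat}}|L_x1_U|=2. \tag{4.2}$$

Number the path edges of each arch by $t=1,\dots,n_i$, starting at the left foot. For $i\le J$ let $\zeta_t$ take the values

$$0,\qquad2\varepsilon+(a-3\lambda_1^2)\varepsilon^3,\qquad-\varepsilon,\qquad-\varepsilon,\qquad-a\varepsilon^3$$

on the five consecutive fifths of the path. For $i>J$ take the opposite signs. Define a *source* $s$ by $s=\zeta_t-\zeta_{t+1}$ at the node between edges $t$ and $t+1$, and $s=0$ elsewhere.

On each arch $\sum|s|\le C\varepsilon$, and the support of $s$ is at least $n_i/5$ edges away from both feet. Moreover,

$$\|s\|_1\le C\varepsilon^{-2},\qquad\sum_\Pi s=0,\qquad\sum_Us=Ja\varepsilon^3\ge4. \tag{4.3}$$

Let $z^0=1/2$ on $\Pi$. Outside $\Pi$, let $z^0$ take pairwise distinct values in $[1/4,3/4]\setminus\{1/2\}$. At every wall $L_xz^0\neq0$, and we put $\nu_x=L_xz^0/|L_xz^0|$. Our open set consists of all $z$ with

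$$\|z-z^\alpha\|_1<\frac{\alpha\varepsilon^5}2,\qquad\text{where}\quad z^\alpha=z^0+\alpha\Big(s+\sum_{x\text{ wall}}L_x^*\nu_x\Big). \tag{4.4}$$

For small $\alpha$ these images take values in $(0,1)$.

**The linear problem.** On $\Pi$ put $y=(u_{n+1}-1/2)/\alpha$ and $\varrho_x=w_{n,x}/\alpha$. With $p=p_{n+1}$, equation (1.2) becomes

$$y+\sum_{x\text{ flat}}L_x^*p_x=s+e,\qquad p_x=\frac{L_xy}{\varrho_x}\quad(x\text{ flat}), \tag{4.5}$$

where

$$e=\frac{z-z^\alpha}\alpha+\sum_{x\text{ wall}}L_x^*(\nu_x-p_x)\qquad\text{on }\Pi. \tag{4.6}$$

Equation (4.5) describes an electrical network with potential $y$. Both edges of pixel $x$ have resistance $\varrho_x$, and every node loses the current $y$ to the ground. We use two standard facts.

**(N1)** A non-negative right-hand side gives $y\ge0$ with the same sum. Hence $\|y\|_1$ is at most the $\ell^1$-norm of the right-hand side in general. This bound also holds if zero values are prescribed at some nodes.

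**(N2)** No edge of a subnetwork carries more current than the sum of the positive net inflows into that subnetwork at its nodes. To see this, add the balance equations over all its nodes whose potential is at least that of the higher endpoint of the edge.

On an arch, let $y_t$ be the potential of the $t$-th path node and put $q_t=(y_t-y_{t-1})/\varrho_t$. The balance equations give

$$(q_t-\zeta_t)-(q_{t+1}-\zeta_{t+1})=-m_t, \tag{4.7}$$

where $m_t$ is the sum of $y-e$ over the $t$-th node and its pendant neighbors. The current in a pendant edge equals, up to sign, the value of $y-e$ at its free end.

**Lemma 4.2.** *Let $b>0$ and $\Lambda\ge1$. Suppose that $\|e\|_1\le\varepsilon^5$ and $\varrho_x\ge b$ for all flat pixels. Then the solution of (4.5) has the following properties.*

*(a) All currents are at most $C\varepsilon^{-2}$. The currents in the frame are at most $C\varepsilon^{-2}/(b\ell^2)+\varepsilon^5$.*

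*(b) If $\varrho_x\le\Lambda b$ on the frame and $\ell\ge\ell_0(\varepsilon,\Lambda)$, then all currents in the arches are at most $C\varepsilon$.*

*(c) If in addition $\varrho_x\le2b$ on the arches and $b\ell^2\le\varepsilon^7$, then $\|y\|_1\le C\varepsilon^5$. All pendant currents are then $O(\varepsilon^5)$, and on every arch*

$$q_t=\zeta_t-\frac{\sum_{t'}\varrho_{t'}\zeta_{t'}}{\sum_{t'}\varrho_{t'}}+O(\varepsilon^5). \tag{4.8}$$

*Proof.* (a) The first bound follows from (N1), (N2) and (4.3). For the second we use linearity. The term $e$ contributes at most $\varepsilon^5$ to any current.

Consider a unit source at a node in the support of $s$, on arch $i$. Its potential is non-negative and has sum $1$. Suppose that a current $\phi>0$ flows into the left foot through the first path edge. All nodes lose current to the ground, so every path edge between the source and this foot carries at least $\phi$ towards the foot. Hence $y_t\ge tb\phi$ for $t\le n_i/5$. Summation gives $\phi\le C/(b\ell^2)$.

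The same holds at the right foot. By (N2), all currents in the frame are at most $C/(b\ell^2)$. Summing over the sources proves (a).

(b) Let $y^s$ solve (4.5) with $e=0$. Fix a node $x_0$ of the frame, and let $\mathcal G\ge0$ be the potential of a unit source at $x_0$. By symmetry,

$$y^s(x_0)=\sum_xs(x)\mathcal G(x).$$

Along the path of an arch, the quotients $(\mathcal G_t-\mathcal G_{t-1})/\varrho_t$ are non-decreasing. So, from any path node $x$, the function $\mathcal G$ is non-decreasing towards at least one of the feet. For $x$ in the support of $s$ on arch $i$, this gives

$$\mathcal G(x)\le\frac5{n_i}\sum_{\text{arch }i}\mathcal G .$$

Since $\sum\mathcal G=1$, we conclude that $|y^s|\le C\varepsilon/\ell$ on the frame.

On an arch, split $y^s$ into the solution with zero values at the feet and a source-free remainder. The first has $\ell^1$-norm at most $C\varepsilon$ by (N1). The second is bounded by $C\varepsilon/\ell$ by the maximum principle. Adding the contribution of $e$, we obtain $\sum|y|\le C\varepsilon$ on each arch. Thus its pendant currents are $O(\varepsilon)$, and by (4.7) the oscillation of $q_t$ is $O(\varepsilon)$.

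By (a), the oscillation of $y$ over the frame is at most $C\varepsilon^{-2}\Lambda b$ times the number of frame edges. Choose $\ell_0(\varepsilon,\Lambda)$ so that this is at most $\varepsilon^5b\ell$ for $\ell\ge\ell_0$. The sum $\sum_t\varrho_tq_t$ is the potential difference between the feet. Therefore

$$\frac{|\sum_t\varrho_tq_t|}{\sum_t\varrho_t}\le\varepsilon^5. \tag{4.9}$$

Together with the oscillation bound, this proves (b).

(c) By (b) and the bound on the frame, the oscillation of $y$ over $\Pi$ is at most $C\varepsilon b\ell$. We have $|\Pi|\le C\varepsilon^{-3}\ell$ and $\sum_\Pi y=\sum_\Pi e$. Hence

$$\|y\|_1\le\varepsilon^5+C\varepsilon^{-2}b\ell^2\le C\varepsilon^5 .$$

This bounds the pendant currents. By (4.7), $q_t-\zeta_t$ is constant up to $O(\varepsilon^5)$, and (4.9) identifies the constant. ∎

*Proof of Theorem 4.1.* We follow the iteration through all values of $\beta_n$.

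*Step 1: The walls.* In this step, $C_*$ denotes constants that may depend on $G$, $z^0$, $s$ and $\beta_0$, but not on $\alpha$, $n$ or $u_0$. We claim that, for small $\alpha$,

$$\|u_n-z^0\|_\infty\le C_*\alpha\qquad(n\ge1). \tag{4.10}$$

Let $\delta$ be the minimum of $|L_xz^0|$ over the walls. Suppose that $w_{n,x}\ge\min(\beta_0,\delta/2)$ on all walls, which is true for $n=0$.

The discrete maximum principle gives $0\le u_{n+1}\le1$, so $|p_{n+1,x}|\le C_*$ on the walls. Then $\|e\|_1\le C_*$, and (N1), (N2) bound the flux at the flat pixels by $C_*$. Now (1.2) and (4.4) give (4.10) for $n+1$. For small $\alpha$ this implies $w_{n+1,x}\ge\delta/2$ on the walls. The claim follows by induction.

Let $n_0$ be the first index with $\beta_{n_0}\le\sqrt\alpha$. Then $n_0\to\infty$ as $\alpha\to0$, and $\beta_{n_0}\ge\sqrt\alpha/R$. By (4.10), for $n\ge n_0$ and every wall $x$,

$$|p_{n+1,x}-\nu_x|\le C_*(\alpha+\beta_n^2)\le C_*\alpha .$$

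Put $b_n=\beta_n/\alpha$ and $\omega_{n,x}=w_{n,x}/\beta_n$. Once $\varepsilon$ and $\ell$ are fixed, we can choose $\alpha_0$ so that, for $\alpha\le\alpha_0$:

- $\|e\|_1\le\varepsilon^5$ in every step $n\to n+1$ with $n\ge n_0$;
- $\omega_{n_0,x}\le1+\varepsilon^2$ at all flat pixels;
- $b_{n_0}\ell^2\ge\varepsilon^{-3}$, and the recurrence in (S2) holds from $n_0$ on.

*Step 2: The arches.* We show by induction that, for all $n\ge n_0$,

$$\omega_{n,x}\le2\ \text{ on the arches},\qquad\omega_{n,x}\le\Lambda\ \text{ on the frame}. \tag{4.11}$$

The constant $\Lambda$ will depend on $\varepsilon$ but *not on $\ell$*. We may therefore choose $\ell\ge\ell_0(\varepsilon,\Lambda)$ afterwards. All estimates for $p_{n+1}$ below use (4.11) only up to the index $n$.

By definition,

$$\omega_{n+1,x}^2=1+r_{n+1}^2|p_{n+1,x}|^2\omega_{n,x}^2. \tag{4.12}$$

We apply Lemma 4.2 with $b=b_n$ and $\varrho_x=b_n\omega_{n,x}$. By part (b) and (4.12), on the arches

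$$\omega_{n+1,x}=1+O(\varepsilon^2). \tag{4.13}$$

For small $\varepsilon$ this preserves the first bound in (4.11).

*Step 3: The frame for large $\beta_n$.* As long as $b_n\ell^2\ge\varepsilon^{-3}$, Lemma 4.2(a) bounds the frame currents by $C\varepsilon$. By (4.12), the frame then keeps $\omega_{n+1,x}\le2$.

Let $n_1$ be the first index with $b_{n_1}\ell^2\le\varepsilon^7$. In any $M$ steps, $b_n$ decreases at least by the factor $\lambda_1>1$. Hence the number of indices with $\varepsilon^7<b_n\ell^2<\varepsilon^{-3}$ is bounded in terms of $\varepsilon$ alone. In every step, Lemma 4.2(a) gives

$$\omega_{n+1,x}\le1+C\varepsilon^{-2}\omega_{n,x}.$$

Thus, on the frame,

$$\omega_{n,x}\le\Lambda_1\qquad(n_0\le n\le n_1+1), \tag{4.14}$$

where $\Lambda_1$ depends on $\varepsilon$ but not on $\ell$ or $\alpha$.

*Step 4: The switching of the flux.* For $n\ge n_1$, Lemma 4.2(c) applies. Consider an arch with $i\le J$. The averages over its path satisfy

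$$\frac1{n_i}\sum_t\zeta_t=-\frac35\lambda_1^2\varepsilon^3,\qquad\frac1{n_i}\sum_t\zeta_t^3=\frac65\varepsilon^3+O(\varepsilon^5). \tag{4.15}$$

From (4.8), (4.13) and (4.15) we first obtain $q_t=\zeta_t+O(\varepsilon^3)$. We insert this, together with the bound on the pendant currents, in (4.12). For $n\ge n_1+1$, the pixel carrying edge $t$ then has

$$\omega_{n,t}=1+\tfr12r_n^2\zeta_t^2+O(\varepsilon^4).$$

A second application of (4.8) and (4.15) gives the currents at the feet in the step $n\to n+1$:

$$q_1=\tfrac35(\lambda_1^2-r_n^2)\varepsilon^3+O(\varepsilon^5),\qquad q_{n_i}=\tfrac35(\lambda_2^2-r_n^2)\varepsilon^3+O(\varepsilon^5). \tag{4.16}$$

For $i>J$ the signs are reversed.

Split the frame at the bridge with $t=-2$, and assign the pixel carrying this bridge to the left half. Apart from the bridge, current enters each half through its feet and through terms $e-y$ of total size $O(\varepsilon^5)$. The bridge current is, up to sign, the sum of these inflows for either half.

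There are $O(\varepsilon^{-3})$ feet. Hence (4.16) and (N2) give

$$|p_{n+1,x}|\le\begin{cases}C|\lambda_1^2-r_n^2|+C\varepsilon^2&\text{on the left half},\\[2pt] C|\lambda_2^2-r_n^2|+C\varepsilon^2&\text{on the right half}.\end{cases}$$

By (4.12) and (S2), there is therefore a constant $C_1\ge1$, *independent of $\varepsilon$*, with the following property. For $n\geq n_1+1$, every frame pixel satisfies

$$\omega_{n+1,x}\le1+C_1\omega_{n,x}$$

in every step, and

$$\omega_{n+1,x}\le1+C_1\varepsilon^2\omega_{n,x}$$

at least once in any $M$ consecutive steps. Consequently

$$\omega_{n+M,x}\le MC_1^M+C_1^M\varepsilon^2\omega_{n,x}.$$

Fix $\varepsilon$ so small that the earlier requirements hold and $C_1^M\varepsilon^2\le1/2$. We may assume $\Lambda_1\ge2MC_1^M$. Starting from (4.14), the frame then has $\omega\le\Lambda_1$ at the end of each block of $M$ steps. Within a block it has

$$\omega\le\Lambda:=(1+C_1)^M\Lambda_1 .$$

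This constant does not depend on $\ell$, and the induction for (4.11) is complete.

*Step 5: The limit.* By Lemma 2.1, $u_n$ converges to some $\bar u$. By (4.11), $L_x\bar u=0$ at all flat pixels. By (4.10), $L_x\bar u\neq0$ at all walls, where the flux converges to $L_x\bar u/|L_x\bar u|$.

Let $\bar y$ and $\bar e$ be the limits of $y$ and $e$. Using (4.2), (4.3), (4.6) and Lemma 4.2(c), we find for the directional derivative of $f$

$$\frac1\alpha f'(\bar u;1_U)=\sum_U(\bar y-s-\bar e)+2\le C\varepsilon^5-4+2<0,$$

provided $\varepsilon$ was chosen small enough. Thus $\bar u$ does not minimize $f$. ∎

## 5. Cascadic Algorithm

Let $\beta_0>0$ and $\theta\in(0,1)$ be given, together with positive integers $m_0,m_1,\dots$. We consider the following algorithm.

1. *Initialization:* Choose an arbitrary $u_0$.
2. *Level $N=0,1,\dots$:* Starting from the current iterate, perform $m_N$ steps of (1.2) with smoothing parameter $\beta_0\theta^N$.

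Preliminary computations on coarser grids only affect $u_0$, so they are covered by both theorems above.

We call a schedule *reliable* if, for denoising with the discretization (4.1), the iterates converge to the minimizer of $f$ for every square grid, every $\alpha>0$, every image and every initial guess.

**Theorem 5.1.** *(Number of Steps)*

*(a) If $\{m_N\}$ is non-decreasing, then the cascadic schedule is reliable if and only if $m_N\equiv1$ or $m_N\to\infty$.*

*(b) A schedule with eventually periodic ratios is reliable if and only if its ratios are eventually constant.*

*Proof.* If the ratios are eventually constant, (S1) holds. If they are eventually periodic but not eventually constant, (S2) holds. Theorems 3.2 and 4.1 give (b).

If $m_N\to\infty$, then (S1) holds with $\bar\theta=1$. Otherwise a non-decreasing sequence $\{m_N\}$ is eventually equal to some $m$. The ratios then repeat the pattern $(1,\dots,1,\theta)$ of length $m$, which is constant only for $m=1$. Hence (a) follows from (b). ∎

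The failure can be repaired without changing the number of linear systems or the average rate of decrease of $\beta$. Instead of multiplying $\beta$ by $\theta$ after every $m$ steps, multiply it by $\theta^{1/m}$ after each step. Theorem 3.2 then applies.

In [13] it is suggested to end a level when two successive iterates are close. For a fixed tolerance, the validity of this rule depends on when it is first tested.

**Theorem 5.2.** *(Stopping Criterion) Consider denoising. Fix $\beta_0>0$, $\theta\in(0,1)$, $\tau>0$ and an integer $m\ge1$. On each level perform at least $m$ steps, and leave the level at the first such step with $\|u_{n+1}-u_n\|\le\tau$.*

*If $m=1$, the iterates always converge to the minimizer of $f$. If $m\ge2$, the conclusion of Theorem 4.1 holds for this algorithm.*

*Proof.* The proof of Lemma 2.1 gives $u_{n+1}-u_n\to0$ for any non-increasing positive parameters. Hence every level ends, and from some level on it ends after exactly $m$ steps. For $m=1$ the resulting schedule satisfies (S1).

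For $m\ge2$, take the example of Theorem 4.1 for the schedule $m_N\equiv m$. By (4.10), after decreasing $\alpha_0$ we have $\|u_{n+1}-u_n\|\le\tau$ for all $n\ge1$. The stopping criterion therefore reproduces exactly this schedule. ∎

We close with the limits of these results. They concern a fixed discretization and exact linear solves, and Theorem 3.2 gives no rate of convergence. Conditions (S1) and (S2) do not exhaust all schedules. The grid in Theorem 4.1 is very large, and we make no claim about the frequency or size of the error for natural images. The example does show that a fixed number $m\ge2$ of steps per level cannot be justified for all images, or even for almost all images, whatever the initial guess.
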